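# On the Most Probable Function of Deep Trigonometric Networks and Deep Gaussian Processes: Small Balls, Effective Dimension, and MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Gaussian Process (DGP) with squared exponential kernels is the wide limit of a trigonometric network with bottlenecks, and penalized training of that network has been proposed as exact maximum a posteriori (MAP) estimation for the DGP. We ask whether the trained network is the most probable function under the posterior. With one layer it is. With two or more layers, we prove that the only function-space MAP estimate is the zero function, for every data set, all finite bottleneck widths and all kernel hyper-parameters. The proof rests on the logarithmic small ball asymptotics of the DGP, which we determine at every depth and width, including the leading constant. Near a constant function, a DGP with input dimension $D$ and hidden widths $H_l$ has the small ball rate of a shallow process in a fractional dimension $d$, where $1+1/d=(1+1/D)\prod_l(1+1/H_l)$. No such gain occurs near any other function. Non-constant functions also fail to be modes of a finite network once its first layer is wide enough.

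## 1 Introduction

A Gaussian Process (GP) with squared exponential (SE) kernel is the limit of a random layer of sine and cosine units (Rahimi & Recht, 2008). Stacking such layers with finite bottlenecks gives a DGP (Damianou & Lawrence, 2013; Cutajar et al., 2017; Agrawal et al., 2020). Lu & Shafto (2022) compared the weight and function representations through their covariance. They proposed to obtain the exact MAP estimate of a DGP by minimizing the squared loss plus a quadratic penalty on the weights.

This procedure finds the most probable weights. Does it find the most probable function? For one layer, the map from weights to functions is linear and the two answers agree. For a deep model, one must add up the probability of all the ways in which the layers can produce approximately the same output. This requires the mass of small balls in function space with every hidden layer marginalized out.

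Write $T=\log(1/\epsilon)$, where $\epsilon$ is the radius of the ball. We make four contributions. (i) Small balls: a ball around a constant function has prior mass $\exp[-(\kappa+o(1))T^{1+d}/\log^dT]$, with $d$ as in the abstract and an explicit $\kappa$. Around any other function the mass is at most $\exp[-cT^{1+D}/\log^DT]$ (Theorem 1). (ii) MAP: whatever the data, zero is a strong mode of the posterior and there is no other mode, even in the weak sense (Theorem 2). (iii) Robustness: these statements hold in all $L^p$ and $C^k$ norms, with linear means in the hidden layers, and with noisy support points for the latent function. (iv) Finite width: when the first layer has enough frequencies, no non-constant function is a mode, regardless of the number of frequencies in the other layers (Theorem 3).

Sec. 2 sets up the model and the notion of mode. Sec. 3 treats one layer, and Sec. 4 combines the layers to obtain the small ball asymptotics. The MAP estimate is identified in Sec. 5, and finite networks are considered in Sec. 6. Related work and a conclusion follow in Secs. 7 and 8.

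## 2 Background

For a vector, $|\cdot|$ is the maximum norm, and for a multi-index it is the total degree. Lebesgue measure is written $\operatorname{vol}$. Throughout, $\epsilon=e^{-T}$ and $T$ is sufficiently large. Positive constants $c,C$ may change from line to line. They may depend on the model, the norm and fixed auxiliary parameters, but not on $T$.

### 2.1 Trigonometric networks and deep Gaussian processes

Let $\mathcal X=[0,1]^D$ and $H_0=D$. Consider independent layers $f_l:\mathbb R^{H_{l-1}}\to\mathbb R^{H_l}$, and put
$$F_l=f_l\circ\cdots\circ f_1,\qquad f=F_L .$$
The output width is $H_L=1$ unless stated otherwise. In the trigonometric network, each component of layer $l$ is
$$g(v)=\frac{\sigma_l}{\sqrt{n_l}}\sum_{i=1}^{n_l}\big[w_i^c\cos(\omega_i\cdot v)+w_i^s\sin(\omega_i\cdot v)\big].\tag{1}$$
The weights are independent standard normals. The frequencies are drawn independently from $\mathcal N(0,\ell_l^{-2}I)$, shared within the layer, and then frozen.

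As $n_l\to\infty$, the covariance of (1) becomes the SE kernel with variance $\sigma_l^2$ and length scale $\ell_l$. Until Sec. 6, the components of $f_l$ are independent GPs with this kernel, and we allow them arbitrary affine mean functions.

Around any real point $v_0$, a centered component has the expansion
$$g(v_0+v)=\sigma e^{-v\cdot v/2\ell^2}\sum_\beta \xi_\beta\frac{(v/\ell)^\beta}{\sqrt{\beta!}},\qquad \xi_\beta\ \text{i.i.d. }\mathcal N(0,1),\tag{2}$$
as one checks by computing the covariance. In particular, every layer extends to an entire function.

### 2.2 MAP estimation in function space

Let $(E,\|\cdot\|)$ be a separable Banach space with continuous inclusions $C^k(\mathcal X)\subset E\subset L^1(\mathcal X)$ for some $k$. Let the likelihood $\mathcal L:C(\mathcal X)\to(0,\infty)$ be bounded and continuous. The main example is $\mathcal L(f)=\exp[-\sum_i(y_i-f(x_i))^2/2\sigma_n^2]$. The prior and posterior masses of a ball are
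$$\Pi(u,\epsilon)=\mathbb P(\|f-u\|\le\epsilon),\qquad \Pi^y(u,\epsilon)=\frac{\mathbb E[\mathcal L(f);\ \|f-u\|\le\epsilon]}{\mathbb E[\mathcal L(f)]}.$$

A point $u$ in the support is a *strong mode* if $\sup_{u'}\Pi^y(u',\epsilon)/\Pi^y(u,\epsilon)\to1$ as $\epsilon\to0$ (Dashti et al., 2013). It is a *weak mode* if $\limsup\Pi^y(u',\epsilon)/\Pi^y(u,\epsilon)\le1$ for each $u'$ (cf. Helin & Burger, 2015). Strong modes are weak modes.

For one centered layer and Gaussian noise, the posterior is Gaussian. Its mean is a strong mode by (F1) below, and it equals the kernel ridge solution, which is the weight-space MAP estimate.

We use the following classical facts.

- **(F1)** A centered Gaussian element $X$ of a separable Banach space satisfies Anderson's inequality $\mathbb P(\|X-u\|\le r)\le\mathbb P(\|X\|\le r)$ and Fernique's bound $\mathbb P(\|X\|>r)\le Ce^{-cr^2}$ (Bogachev, 1998).
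- **(F2)** If $P$ is a monic real polynomial of degree $n\ge1$, then $\{x\in\mathbb R:|P(x)|\le r^n\}$ has length at most $4r$ (Pólya's inequality).
- **(F3)** If $j\ge1$ and a smooth real function satisfies $|\psi^{(j)}|\ge a>0$ on an interval, then $|\psi|\le r$ on a subset of length at most $C_j(r/a)^{1/j}$ (see Carbery et al., 1999).
- **(F4)** On a cube $Q\subset\mathbb R^D$ of side $r$, a polynomial of degree at most $n$ satisfies $\sup_Q|P|\le(n+1)^{2D}r^{-D}\|P\|_{L^1(Q)}$ and $\sup_Q|\partial_iP|\le(2n^2/r)\sup_Q|P|$ (the Nikolskii and Markov inequalities).

### 2.3 Regularity of samples

The next two lemmas control the size of the hidden outputs and remove the dependence on the norm. Set $R_l=\lceil T\rceil^{D+1+l}$ and $Q_l=[-R_l,R_l]^{H_l}$. Let $\mathcal R_T$ be the event that, for every $l$, we have $|f_l|\le R_l$ at all complex points within distance $2$ of $Q_{l-1}$.

**Lemma 1.** *We have $\mathbb P(\mathcal R_T^c)\le e^{-T^{D+1}}$. On $\mathcal R_T$, we have $F_l(\mathcal X)\subset Q_l$, and derivatives of $f_l$ of any fixed order are bounded by $T^C$ on $Q_{l-1}$. There is also a constant $A$ such that, on $\mathcal R_T$, every $F_l$ is bounded by $T^A$ on the complex $T^{-A}$-neighborhood $\mathcal X_T$ of $\mathcal X$.*

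*Proof.* The neighborhoods defining $\mathcal R_T$ are covered by $T^C$ polydiscs of radius $3$ with real centers. By stationarity and Fernique's bound, a centered component exceeds $T^{D+1}$ on a given polydisc with probability at most $Ce^{-cT^{2D+2}}$. Outside these events, $|f_l|\le CR_{l-1}+T^{D+1}\le R_l$.

Cauchy's estimates give the derivative bounds. They also show that $f_l$ is $CR_l$-Lipschitz within distance $1$ of $Q_{l-1}$. Choose $A$ with $\prod_l(CR_l)\le T^A$. By induction, $F_l(\mathcal X_T)$ stays within distance $1$ of $Q_l$ and is bounded by $R_l$. ∎

**Lemma 2.** *Let $\phi$ be entire, real on $\mathbb R^D$, and bounded by $3T^A$ on $\mathcal X_T$. For $x\in\mathcal X$ and $|\alpha|\le T$,*
$$|\partial^\alpha\phi(x)|\le T^{C(1+|\alpha|)}\big(\|\phi\|_{L^1}+\epsilon\big).$$
*In particular, $\sup_{\mathcal X}|\phi|$ and $\|\phi\|$ are both at most $T^C(\|\phi\|_{L^1}+\epsilon)$.*

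*Proof.* Take a cube $Q\subset\mathcal X$ of side $T^{-A}/4$ containing $x$. Let $P$ be the Taylor polynomial of $\phi$ at $x$ of degree $n=\lceil T\rceil$. On $Q$, Cauchy's estimates give $|\phi-P|\le3T^A\sum_{j>n}4^{-j}\le\epsilon$. Apply (F4) to $P$ and use $\partial^\alpha P(x)=\partial^\alpha\phi(x)$. ∎

## 3 Shallow trigonometric network

We first ask how likely one wide layer is to map a set of given volume into a much smaller set. Neither set can be assumed to have a simple shape, because in Sec. 4 they will be preimages under other layers. In this section, $p=H_{l-1}$ and $q=H_l$.

### 3.1 Vandermonde determinants on arbitrary sets

For an integer $m\ge1$, let $N=\binom{m+p}{p}$. For $v_1,\dots,v_N\in\mathbb R^p$, define $V_m=\det(v_j^\beta)_{|\beta|\le m,\,j\le N}$. Symmetry among $\beta_1,\dots,\beta_p$ and $m-|\beta|$ gives
$$\sum_{|\beta|\le m}\beta_i=\frac{mN}{p+1}.\tag{3}$$

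**Lemma 3.** *For each $\eta>0$ there is $c=c(p,\eta)>0$ with the following property. Let $U\subset[0,1]^p$ be Borel with $\operatorname{vol}U\ge\nu>0$, and put $\tilde\nu=c\nu^{1+\eta}$. Then for every $m$, the tuples in $U^N$ with*
$$|V_m|\ge\tilde\nu^{\,mN/(p+1)}$$
*form a set of volume at least $\tilde\nu^N$.*

*Proof.* We begin by selecting fibers of controlled length. Set $U_p=U$. Given $U_i\subset[0,1]^i$ with $i\ge2$, let $U_i(a)\subset[0,1]^{i-1}$ consist of the points whose fiber in $U_i$ has length at least $a$. Put $M=\sup_{0<a\le1}a\operatorname{vol}U_i(a)$. For $0<\theta<1$,
$$\operatorname{vol}U_i=\int_0^1\operatorname{vol}U_i(a)\,da\le\int_0^1(M/a)^\theta da=\frac{M^\theta}{1-\theta}.$$
We can therefore choose $a_i\le1$ and $U_{i-1}=U_i(a_i)$ with $a_i\operatorname{vol}U_{i-1}\ge c(\operatorname{vol}U_i)^{1/\theta}$. Finally put $a_1=\operatorname{vol}U_1$. Induction gives $a_1\cdots a_p\ge c\nu^{\theta^{1-p}}$, which is at least $c\nu^{1+\eta}$ when $\theta$ is close to $1$.

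Order monomials lexicographically, with the last variable most significant. We claim that if $P(z)=z^\beta+(\text{smaller monomials})$, then
$$\operatorname{vol}\Big\{z\in U:|P(z)|\ge\prod_i(a_i/8)^{\beta_i}\Big\}\ge\prod_i(a_i/2).\tag{4}$$
Indeed, $P$ has degree $\beta_p$ in $z_p$, and its leading coefficient is a polynomial of the same form in $p-1$ variables. Apply induction to this coefficient on $U_{p-1}$. On each fiber, (F2) removes length at most $a_p/2$ from a set of length at least $a_p$. Nothing is removed when $\beta_p=0$. This proves (4).

Now list the monomials of degree at most $m$ in increasing order, and choose $v_1,\dots,v_N$ successively. The ratio of the $j$-th leading minor of $V_m$ to the preceding one is a polynomial in $v_j$ to which (4) applies. By Fubini's theorem and (3),
$$|V_m|\ge\Big(\prod_i a_i/8\Big)^{mN/(p+1)}$$
on a set of volume at least $(\prod_ia_i/2)^N$. ∎

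### 3.2 The cost of contracting volume

Let $K$ be the kernel matrix of $v_1,\dots,v_N\in[0,1]^p$. Bounding a Gaussian density by its maximum gives, for any mean function and any Borel $B\subset\mathbb R^q$,
$$\mathbb P\big(f_l(v_j)\in B\text{ for all }j\big)\le(\operatorname{vol}B)^N(\det K)^{-q/2}.\tag{5}$$
Dropping the terms with $|\beta|>m$ in (2) decreases $K$ in the positive semidefinite order. Using $\beta!\le m^{|\beta|}$ and (3), we obtain
$$\tfrac12\log\det K\ge\log|V_m|-\frac{p}{2(p+1)}mN\log m-CmN.\tag{6}$$

Define the cost of layer $l$ and the effective dimension $d$ of the network by
$$J_l(s,t)=\frac{H_l}{(H_{l-1}+1)!}\,\frac{t^{H_{l-1}+1}}{s^{H_{l-1}}},\qquad 1+\frac1d=\prod_{j=0}^{L-1}\Big(1+\frac1{H_j}\Big).\tag{7}$$
For the first layer we also need the scales
$$s_0=\frac{1+d}{2(D+1)}\log T,\qquad t_*=e^{2s_0}\log T.$$

**Lemma 4.** *Fix $\eta\in(0,1)$. The following bounds hold uniformly over $0\le t\le T$ and Borel sets $B\subset\mathbb R^q$ with $\operatorname{vol}B\le e^{-qt}$.*

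*(a) For $\log^2T\le s\le T$,*
$$\mathbb P\big(\operatorname{vol}(f_l^{-1}(B)\cap Q_{l-1})\ge e^{-ps}\big)\le e^{-(1-\eta)J_l(s,t)+CT}.$$

*(b) For $l=1$,*
$$\mathbb P(f_1(\mathcal X)\subset B)\le e^{-(1-\eta)J_1(s_0,\min(t,t_*))+CT}.$$

*Proof.* (a) Let $m=\lfloor t/s\rfloor$ and fix a large constant $m_0$. If $m\le m_0$, then $J_l\le CT$ and there is nothing to prove. Suppose $m>m_0$.

On the event in question, one of the unit cubes of $Q_{l-1}$ meets $f_l^{-1}(B)$ in a set $U$ of volume at least $\nu=e^{-ps}(2R_{l-1})^{-p}$. We take a union bound over these $T^C$ cubes. By stationarity of the kernel, it suffices to treat $[0,1]^p$.

Apply Lemma 3 with a small parameter $\eta'$. Since $s\ge\log^2T$, we have $\tilde\nu\ge e^{-ps'}$ with $s'=(1+2\eta')s$. Let $\mathcal G$ be the deterministic set of tuples in the cube with $|V_m|\ge e^{-ps'mN/(p+1)}$. Then $\operatorname{vol}U\ge\nu$ implies $\operatorname{vol}(U^N\cap\mathcal G)\ge e^{-ps'N}$.

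Equations (5) and (6) bound the expectation of this last volume. By Markov's inequality, the logarithm of the probability in (a) is at most
$$C\log T+ps'N-qN\Big(t-\frac{p}{p+1}ms'-Cm\log T\Big).$$
Now $ms\le t$, $s\le t/m_0$ and $m\log T\le t/\log T$. The expression is therefore at most
$$-qNt\Big(\frac1{p+1}-2\eta'-\frac C{m_0}-\frac C{\log T}\Big),$$
with $C$ independent of $m_0$. Use $N\ge(m+1)^p/p!\ge(t/s)^p/p!$, and choose $\eta'$ small and $m_0$ large.

(b) We may assume $t\le t_*$. Take $m=\lfloor t/s_0\rfloor$, the case $m=0$ being trivial. Then $\frac12\log m\le s_0+C$. Lemma 3 with $U=\mathcal X$ provides a tuple with $|V_m|\ge e^{-CmN}$. By (5) and (6), the logarithm of the probability is at most $-qNt\big(\frac1{D+1}-\frac C{s_0}\big)$. We conclude as in (a). ∎

## 4 Deep trigonometric network

A deep network can divide the work of being small among its layers. If layer $l$ maps a cube of radius $e^{-s_{l-1}}$ into one of radius $e^{-s_l}$, it pays about $J_l(s_{l-1},s_l)$. We optimize this division, show that it can be realized, and then show that no other configuration is cheaper to leading order.

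### 4.1 Dividing the cost among layers

Define
$$\pi_l=\frac{1+d}{H_{l-1}+1}\prod_{j=l}^{L-1}\frac{H_j}{H_j+1},\qquad
\kappa=\Big(\frac{2(D+1)}{1+d}\Big)^d\prod_{l=1}^L\Big(\frac{H_l}{(H_{l-1}+1)!\,\pi_l}\Big)^{\pi_l},\tag{8}$$
and put $\Psi(T)=\kappa T^{1+d}/\log^dT$.

**Lemma 5.** *With $s_0$ as above and $s_L=T$, the minimum of $\sum_lJ_l(s_{l-1},s_l)$ over positive $s_1,\dots,s_{L-1}$ is $\Psi(T)$. At the minimum, $s_l/s_{l-1}\to\infty$ for every $l$, and $\log s_1\sim2s_0$.*

*Proof.* The sum of the $\pi_l$ telescopes to $1$. Also $\pi_l(H_{l-1}+1)=\pi_{l+1}H_l$, $\pi_1D=d$ and $\pi_L(H_{L-1}+1)=1+d$. For any positive $s_0,\dots,s_L$, the weighted inequality of arithmetic and geometric means thus gives
$$\sum_lJ_l\ge\prod_l(J_l/\pi_l)^{\pi_l}=\frac{s_L^{1+d}}{s_0^d}\prod_l\Big(\frac{H_l}{(H_{l-1}+1)!\,\pi_l}\Big)^{\pi_l}.\tag{9}$$
For our endpoints, the right side is $\Psi(T)$.

Conversely, define $s_1,\dots,s_L$ successively by $J_l=\pi_l\Psi(T)$. The identity in (9) forces $s_L=T$, so the bound is attained. Induction gives $s_l=\Psi^{1-\theta_l+o(1)}$ with $\theta_l=\prod_{j<l}H_j/(H_j+1)$, which implies the remaining claims. ∎

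**Lemma 6.** *With probability at least $e^{-(1+o(1))\Psi(T)}$, we have $|F_l(z)|\le e^{-s_l}$ for all $l$ and all complex $|z|\le2$. Here $s_l$ is the minimizing sequence of Lemma 5.*

*Proof.* Let $r_0=2$ and $r_l=e^{-s_l}$ for $l\ge1$. It suffices that each component of each $f_l$ be bounded by $r_l$ on the polydisc of radius $r_{l-1}$. These events are independent. Fix one component, and write $p=H_{l-1}$, $s=s_{l-1}$ and $t=s_l$.

We have
$$e^{z^2/2}=\sum_j\rho_j\frac{z^{2j}}{\sqrt{(2j)!}},\qquad \rho_j^2=4^{-j}\binom{2j}{j}\le1.\tag{10}$$
Consequently, an affine mean replaces $\xi_\beta$ in (2), at $v_0=0$, by $\xi_\beta+\mu_\beta$ with $\mu_\beta^2\le C(1+|\beta|)$.

Fix $\eta\in(0,1)$, put $t'=(1+\eta)t$ and $s'=(1-\eta)s$, and require
$$|\xi_\beta+\mu_\beta|\le e^{-t'+s'|\beta|}\quad\text{for all }\beta.\tag{11}$$
A term of degree $n=|\beta|$ in the series is then bounded by $2^{-p-n}e^{-t}$, provided that
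$$s'n+n\log r_{l-1}-\tfrac12\log\beta!+C(1+n)\le\eta t.$$
For $l\ge2$ this holds because $\log r_{l-1}=-s\to-\infty$. For $l=1$, use $\log\beta!\ge n\log n-Cn$. Maximizing over $n$ bounds the left side by $Ce^{2s'}=t^{1-\eta+o(1)}$, which suffices. Since $\sum_\beta2^{-p-|\beta|}=1$, condition (11) gives the required bound on the component.

Put $m=t'/s'$, which tends to infinity. For $|\beta|\le2m$, the constraint in (11) has probability at least
$$\exp[-(t'-s'|\beta|)_+-C(1+|\beta|)].$$
For $|\beta|>2m$, it fails with probability at most $C(1+|\beta|)^{1/2}e^{-s'|\beta|/2}$, and these bounds sum to $o(1)$. The negative logarithm of the probability of (11) is thus at most
$$s'\sum_\beta(m-|\beta|)_++Cm^{p+1}=(1+o(1))\frac{t'^{\,p+1}}{(p+1)!\,s'^{\,p}}.$$
Sum over components and layers, and let $\eta\to0$. ∎

### 4.2 Confinement to a set of small volume

The image of $\mathcal X$ in a hidden layer may be a complicated set of volume zero. We therefore work backward from the output and follow the volumes of preimages.

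**Lemma 7.** *Allow any output width $H_L$, and let $\mathcal X'_T=[0,e^{-\log^2T}]^D$. Uniformly over Borel sets $B$ with $\operatorname{vol}B\le e^{-H_LT}$,*

*(a) $\mathbb P(F_L(\mathcal X)\subset B)\le\exp[-(1-o(1))\Psi(T)]$;*

*(b) $\mathbb P(F_L(\mathcal X'_T)\subset B)\le\exp[-cT^{1+d}/\log^{2d}T]$.*

*Proof.* Put $B_L=B$ and $B_{l-1}=f_l^{-1}(B_l)\cap Q_{l-1}$. The set $B_l$ depends only on the layers after $l$. On $\mathcal R_T$, the event in (a) implies $f_1(\mathcal X)\subset B_1$.

For $1\le l<L$, let $S_l$ be $\lfloor-H_l^{-1}\log\operatorname{vol}B_l\rfloor$, clipped to the interval $[\lceil\log^2T\rceil,\lfloor T\rfloor]$. Put $S_L=T$. Fix one of the at most $T^L$ possible sequences $(s_1,\dots,s_L)$. We claim that for $l\ge2$, on the event $S_l=s_l$,
$$\mathbb P(S_{l-1}=s_{l-1}\mid f_{l+1},\dots,f_L)\le e^{-(1-2\eta)J_l(s_{l-1},s_l)+CT}.$$
If $s_l$ is the lower endpoint or $s_{l-1}$ is the upper endpoint, then $J_l\le CT$ and the claim is trivial. Otherwise $\operatorname{vol}B_l\le e^{-H_ls_l}$, and $S_{l-1}=s_{l-1}$ implies $\operatorname{vol}B_{l-1}\ge e^{-H_{l-1}(s_{l-1}+1)}$. Lemma 4(a) then applies, and $(s_{l-1}+1)/s_{l-1}\to1$ uniformly.

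In the same way, Lemma 4(b) bounds the conditional probability of $f_1(\mathcal X)\subset B_1$, with $t=s_1$. That bound is again trivial if $s_1$ is the lower endpoint.

Multiply these estimates. If $s_1\le t_*$, the sum of the costs is at least $\Psi(T)$ by Lemma 5. If $s_1>t_*$, the first cost alone is $J_1(s_0,t_*)\ge cT^{1+d}\log T\ge\Psi(T)$. The probability in (a) is therefore at most
$$T^Le^{-(1-2\eta)\Psi(T)+CT}+e^{-T^{D+1}}.$$
Since $T=o(\Psi)$ and $\Psi=o(T^{D+1})$, this proves (a).

For (b), the inclusion $f_1(\mathcal X'_T)\subset B_1$ implies $\operatorname{vol}B_0\ge e^{-D\log^2T}$. Use Lemma 4(a) for the first layer as well, and apply (9) with $\log^2T$ in place of $s_0$. ∎

### 4.3 Balls around non-constant functions

The construction in Lemma 6 makes the later layers almost insensitive to the first. A non-constant output rules this out. Call $u\in E$ *flat*, at radius $\epsilon$, if $\|u-b\|\le\epsilon^{1/3}$ for some constant $b$.

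**Lemma 8.** *Uniformly over all $u$ that are not flat, $\Pi(u,\epsilon)\le\exp[-cT^{1+D}/\log^DT]$.*

*Proof.* By Lemma 1, it suffices to bound the probability of $\mathcal E=\mathcal R_T\cap\{\|f-u\|\le\epsilon\}$. If this event is nonempty, fix one function $\phi$ realized on it.

There are $x_0\in\mathcal X$ and $i$ with $|\partial_i\phi(x_0)|>\epsilon^{1/2}$. Otherwise Lemma 2 would give $\|\phi-\phi(0)\|\le T^C\epsilon^{1/2}$, and $u$ would be flat. On $\mathcal E$, Lemma 2 also gives
$$|\partial^\alpha f(x_0)-\partial^\alpha\phi(x_0)|\le T^{C|\alpha|}\epsilon,\qquad1\le|\alpha|\le T.\tag{12}$$
Write $f=G\circ f_1$ and $\gamma=\nabla G(f_1(x_0))$. We have $\partial_if(x_0)=\gamma\cdot\partial_if_1(x_0)$, so (12) and Lemma 1 force $|\gamma|\ge\epsilon^{1/2}T^{-C}$ on $\mathcal E$.

Reveal $G$ and $f_1(x_0)$, which determine $\gamma$, and suppose that this lower bound holds. Then reveal the vectors $\partial^\alpha f_1(x_0)$ in order of nondecreasing degree. By (2), each is conditionally Gaussian with covariance $\sigma_1^2\ell_1^{-2|\alpha|}\alpha!\,I$. The chain rule gives
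$$\partial^\alpha f(x_0)=\gamma\cdot\partial^\alpha f_1(x_0)+(\text{terms already revealed}).$$
Each constraint in (12) therefore has conditional probability at most $T^{C'|\alpha|}\epsilon^{1/2}$. This is at most $\epsilon^{1/4}$ when $|\alpha|\le T/(4C'\log T)$. There are at least $c(T/\log T)^D$ such multi-indices. ∎

We can now state the small ball asymptotics.

**Theorem 1.** *Let $L\ge1$, and let $d$ and $\kappa$ be given by (7) and (8). For every constant function $b$,*
$$-\log\Pi(b,\epsilon)\sim\kappa\,\frac{\big(\log\frac1\epsilon\big)^{1+d}}{\big(\log\log\frac1\epsilon\big)^{d}}\qquad(\epsilon\to0).$$
*For every non-constant $u\in E$ and all sufficiently small $\epsilon$,*
$$-\log\Pi(u,\epsilon)\ge c\,\frac{\big(\log\frac1\epsilon\big)^{1+D}}{\big(\log\log\frac1\epsilon\big)^{D}}.$$

*Proof.* Absorb $b$ into the mean of the last layer. On the event of Lemma 6, Cauchy's estimates give $\|f\|\le C\epsilon$. Conversely, on $\mathcal R_T\cap\{\|f\|\le\epsilon\}$, Lemma 2 gives $\sup_{\mathcal X}|f|\le T^C\epsilon$, and Lemma 7(a) applies with $T-O(\log T)$ in place of $T$. Since $\Psi(T+O(\log T))\sim\Psi(T)$, the first claim follows.

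A fixed non-constant function is not flat for small $\epsilon$, so Lemma 8 gives the second claim. ∎

Neither $d$ nor $\kappa$ depends on the norm, the variances, the length scales or the means. For two layers with bottleneck $H$, we have $d=DH/(D+H+1)$. The minimal model $D=H=1$ satisfies
$$-\log\Pi(0,\epsilon)\sim(81/32)^{1/3}\,T^{4/3}/\log^{1/3}T.$$
For $L$ scalar layers on a scalar input, $d=1/(2^L-1)$. Every hidden layer lowers $d$, even one much wider than the input, and $d\to D$ as the bottlenecks widen at fixed depth.

## 5 MAP estimation for deep trigonometric networks

From now on, $L\ge2$ and the last layer has mean zero. Since $d<D$, Theorem 1 excludes non-constant modes. It does not distinguish among constants, and the likelihood generally prefers a nonzero one. We need to compare ball masses beyond their logarithmic asymptotics.

The next lemma shows that a nearly constant output forces the last layer to be nearly constant to every fixed order. Write $v_0=F_{L-1}(0)$.

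**Lemma 9.** *For each fixed $j\ge1$, uniformly in $b\in\mathbb R$,*
$$\mathbb P\Big(\sup_{\mathcal X}|f-b|\le\epsilon^{1/4},\ |\partial_1^jf_L(v_0)|\ge1/T\Big)=o\big(\Pi(0,\epsilon)\big).$$

*Proof.* By Lemma 1 and Theorem 1, we may restrict to $\mathcal R_T$. Put $p=H_{L-1}$, $T'=T/(5jp)$ and
$$B=\{v\in Q_{L-1}:|f_L(v)-b|\le\epsilon^{1/4},\ |\partial_1^jf_L(v)|\ge1/(2T)\}.$$
Both $F_{L-1}$ on $\mathcal X$ and $\partial_1^jf_L$ on $Q_{L-1}$ are $T^C$-Lipschitz. The side of $\mathcal X'_{T'}$ is smaller than every fixed power of $1/T$. The event in the lemma therefore implies $F_{L-1}(\mathcal X'_{T'})\subset B$.

Cut each segment of $Q_{L-1}$ parallel to the first axis into $T^C$ intervals on which $\partial_1^jf_L$ varies by at most $1/(4T)$. On any interval meeting $B$, we have $|\partial_1^jf_L|\ge1/(4T)$. By (F3) and Fubini's theorem,
$$\operatorname{vol}B\le T^C\epsilon^{1/(4j)}\le e^{-pT'}.$$

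The set $B$ depends only on $f_L$. Condition on $f_L$ and apply Lemma 7(b) to the first $L-1$ layers, whose effective dimension $d'$ exceeds $d$. The resulting bound $\exp[-cT^{1+d'}/\log^{2d'}T]$ is $o(\Pi(0,\epsilon))$ by Theorem 1. ∎

**Theorem 2.** *Let $L\ge2$ and let the last layer have mean zero. For every positive, bounded, continuous likelihood and every $\delta>0$,*
$$\lim_{\epsilon\to0}\ \sup_{u\in E}\frac{\Pi^y(u,\epsilon)}{\Pi^y(0,\epsilon)}=1,\qquad
\lim_{\epsilon\to0}\ \sup_{\|u\|\ge\delta}\frac{\Pi^y(u,\epsilon)}{\Pi^y(0,\epsilon)}=0.$$
*Thus zero is a strong mode and is the only weak mode. Moreover, any centers whose $\epsilon$-balls carry at least a fixed positive fraction of the maximal posterior ball mass converge to zero.*

*Proof.* We first compare prior masses. By Lemma 8 and Theorem 1, $\Pi(u,\epsilon)=o(\Pi(0,\epsilon))$ uniformly over $u$ that are not flat.

Let $u$ be flat with constant $b$. On $\mathcal R_T\cap\{\|f-u\|\le\epsilon\}$, we have $\|f-b\|\le2\epsilon^{1/3}$ and hence $|b|\le T^A+1$. Lemma 2 then gives
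$$\sup_{\mathcal X}|f-b|\le\epsilon^{1/4}.\tag{13}$$

Condition on the hidden layers and expand $f_L$ around $v_0$ as in (2). With $\rho_j$ from (10) and $e_1$ the first unit multi-index, define
$$\Lambda=\sigma_L\frac{\sum_{j=0}^m\rho_j\,\xi_{2je_1}}{\sum_{j=0}^m\rho_j^2}.$$
This is a centered Gaussian with variance $\tau_m^2=\sigma_L^2/\sum_{j\le m}\rho_j^2$. Since $\rho_j^2$ is of order $j^{-1/2}$, we have $\tau_m\to0$. On the other hand,
$$e^{z^2/2}f_L(v_0+\ell_Lze_1)=\sigma_L\sum_n\xi_{ne_1}\frac{z^n}{\sqrt{n!}}.$$
Comparing coefficients yields
$$\Lambda=f(0)+\sum_{j=1}^{2m}c_{m,j}\,\partial_1^jf_L(v_0),\tag{14}$$
where the real numbers $c_{m,j}$ are deterministic and independent of $T$.

Conditionally, $(f,\Lambda)$ is jointly centered Gaussian. Tilting its law by $\exp(\lambda\Lambda-\lambda^2\tau_m^2/2)$ only shifts the mean of $f$. By Anderson's inequality, every $\epsilon$-ball has tilted mass at most the untilted mass of the centered ball. Fix $a>0$, take $\lambda=\pm a/\tau_m^2$, and average over the hidden layers. We get
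$$\mathbb P(\|f-u\|\le\epsilon,\ |\Lambda|\ge a)\le2e^{-a^2/2\tau_m^2}\,\Pi(0,\epsilon).\tag{15}$$

Suppose $|b|\ge2a$. By (13), (14) and Lemma 9, the event $\|f-u\|\le\epsilon$ implies $|\Lambda-b|\le a$, apart from an event of probability $o(\Pi(0,\epsilon))$. Hence
$$\Pi(u,\epsilon)\le\big(2e^{-a^2/2\tau_m^2}+o(1)\big)\Pi(0,\epsilon).$$
Let $\epsilon\to0$ and then $m\to\infty$. We have shown that, for each $a>0$,
$$\sup_{u\notin\mathcal U_a}\Pi(u,\epsilon)=o(\Pi(0,\epsilon)),\tag{16}$$
where $\mathcal U_a$ consists of the functions that are flat with some constant $|b|<2a$.

It remains to include the likelihood. By (13) with $u=b=0$, continuity and Lemma 1,
$$\mathbb E[\mathcal L(f);\ \|f\|\le\epsilon]=(\mathcal L(0)+o(1))\,\Pi(0,\epsilon).$$
As $\mathcal L$ is bounded and $\mathcal L(0)>0$, (16) also holds for $\Pi^y$. Elements of $\mathcal U_a$ have norm at most $Ca+\epsilon^{1/3}$. Taking $a$ small proves the second limit.

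For $u\in\mathcal U_a$, the conditional Anderson inequality gives $\Pi(u,\epsilon)\le\Pi(0,\epsilon)$. Together with (13), this implies
$$\frac{\Pi^y(u,\epsilon)}{\Pi^y(0,\epsilon)}\le\frac{\sup\{\mathcal L(\phi):\sup_{\mathcal X}|\phi|\le3a\}}{\mathcal L(0)}+o(1).$$
Letting $a\to0$ proves the first limit. ∎

**Remark 1.** *For zero means, Gaussian noise and $\sum_iy_i\ne0$, no weight-space MAP estimate is a weak mode of the DGP posterior.*

*Proof.* In the wide limit, the weight penalty is half the sum of the squared reproducing kernel norms of the layers. Any representation of zero has objective at least $\sum_iy_i^2/2\sigma_n^2$. Set the hidden layers to zero and take $f_L=t\,k_L(\cdot,0)$, where $k_L$ is the last kernel. The objective equals that bound at $t=0$ and has derivative $-\sigma_L^2\sum_iy_i/\sigma_n^2\ne0$ there. So no minimizer represents zero, and Theorem 2 applies. ∎

The linear hidden means of Salimbeni & Deisenroth (2017) are already covered. The correlated prior of Lu & Shafto (2022, Sec. 4.2), which represents noisy support points for the latent function, does not change the conclusion either.

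**Remark 2.** *Theorems 1 and 2 remain true if $f_1$ is first conditioned on finitely many observations in $\mathcal X$ with positive Gaussian noise variance.*

*Proof.* The conditioning multiplies the law of $f_1$ by a bounded density. This density is bounded below on the event of Lemma 6, where $|f_1|\le1$ on $\mathcal X$. The probability bounds in the lemmas therefore change by constant factors only. Anderson's inequality and (15) were applied conditionally on the hidden layers, so they are unaffected. ∎

## 6 Finite width effects

We now return to the finite network (1), with zero means. The exclusion of non-constant modes does not need the wide limit, and only the innermost layer has to be wide.

**Theorem 3.** *Let $L\ge2$. There is $n_*$, depending only on $H_0,\dots,H_{L-1}$, such that the following holds for $n_1\ge n_*$ and arbitrary $n_2,\dots,n_L\ge1$. For almost every draw of the frequencies, every likelihood as in Theorem 2 and every non-constant $u\in E$,*
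$$\Pi^y(u,\epsilon)/\Pi^y(0,\epsilon)\to0.$$

*Proof.* Here $c$ and $C$ may depend on the frequencies and the $n_l$. Let $m=\lceil n_1^{1/(H_1+1)}\rceil$. Require all weights to be bounded by $1$, and impose three further conditions:

- the weights of $f_1$ are bounded by $\epsilon^{1/m}$;
- the Taylor coefficients of $f_2$ at $0$ of degree less than $m$ are bounded by $\epsilon$;
- $|f_l(0)|\le\epsilon$ for $l\ge3$.

Then $|f|\le C\epsilon$ on the polydisc of radius $2$. These conditions bound finitely many fixed linear forms in the weights. Counting them and rescaling $\epsilon$ gives $\Pi^y(0,\epsilon)\ge c\epsilon^\lambda$, where
$$\lambda=\frac{2n_1H_1}{m}+H_2m^{H_1}+\sum_{l\ge3}H_l\le C_Hn_1^{H_1/(H_1+1)}.$$
The constant $C_H$ depends only on the $H_l$.

Next let $r$ be the largest integer with $M=\binom{r+D}{D}\le n_1$, so that $M\ge n_1/(D+1)$. For a real polynomial $P$ and a component $g$ of the first layer,
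$$\operatorname{Var}\big[P(\partial)g(x_0)\big]=\frac{\sigma_1^2}{n_1}\sum_j|P(i\omega_j)|^2.$$
Almost surely $V_r(\omega_1,\dots,\omega_M)\ne0$, so this variance is positive for every nonzero $P$ of degree at most $r$. The derivatives of $g$ at $x_0$ up to order $r$ thus form a nondegenerate Gaussian vector.

Lemmas 1 and 2 remain valid, since the layers are stationary entire Gaussian functions. The proof of Lemma 8, restricted to $1\le|\alpha|\le r$, now gives
$$\Pi(u,\epsilon)\le\epsilon^{(M-1)/4}+e^{-T^{D+1}}.$$
The same bound holds for $\Pi^y$ up to a constant. Finally, $(M-1)/4>\lambda$ once $n_1$ exceeds a threshold depending only on the $H_l$. ∎

## 7 Related work

The difference between most probable weights and most probable functions was studied by Wolpert (1993) and by Qiu et al. (2023), which is the closest work on the MAP question. For finitely many parameters, Qiu et al. derive a function-space objective containing a Jacobian determinant. They show that it is infinite, independently of the data, at singular parameters such as fixed points of symmetries. That objective does not rank the singular points and does not apply to an infinitely wide layer. Theorems 1 and 2 supply this comparison for DGPs. Volumes near singular parameters are also central to the finite-dimensional theory of Watanabe (2009). Recent MAP formulations for hierarchical GPs optimize over layers or latent values (Chen et al., 2026; Chang & Sung, 2026), rather than marginalizing them.

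For one SE layer, Aurzada et al. (2008) obtained the small ball order $T^2/\log T$ on an interval, and Kühn (2011) obtained $T^{1+D}/\log^DT$ on a cube. Our contribution concerns $L\ge2$. Bounding a small ball probability through a finite Gaussian marginal, as in (5), is in the spirit of Tsirelson's method, described by Aurzada et al. Factoring Vandermonde determinants along ordered monomials is standard in the theory of transfinite diameter (Bloom & Calvi, 1999).

Aurzada & Lifshits (2009) found small deviation rates for iterated Brownian and fractional Brownian motions. The idea of paying to shrink the range of an inner process appears there. Those processes are rough and self-similar, and their ranges are intervals. Lemmas 3, 4 and 7 handle analytic layers with multidimensional hidden outputs. Posterior contraction results for DGPs (Finocchio & Schmidt-Hieber, 2021; Castillo & Randrianarisoa, 2024) use lower bounds on prior mass, whereas identifying a mode also requires upper bounds.

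Collapse toward constant functions is known as the depth tends to infinity, for a range of hyper-parameters (Duvenaud et al., 2014; Dunlop et al., 2018), with a sharp threshold due to Kozdoba & Mannor (2026). Our results start at depth two and hold on both sides of that threshold. Pleiss & Cunningham (2021) found that finite-dimensional DGP marginals are more sharply peaked than their Gaussian limits. Theorem 1 measures the corresponding peak for the entire function.

## 8 Conclusion

Deep trigonometric networks and DGPs share a prior in the wide limit, but their natural MAP estimates differ. Hidden layers can contract in stages, which lowers the small ball dimension at constant functions from $D$ to $d$. Among constants, a centered SE output layer selects zero by a factor that no bounded likelihood can offset.

These statements concern vanishing radius with the data held fixed. They do not imply that the posterior mean or the trained network predicts poorly. They show that the trained network cannot be justified as the most probable function of the DGP. The sharp small ball asymptotics at non-constant centers, and the comparison among constants at finite width, are not settled here.

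## References

- D. Agrawal, T. Papamarkou, J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR*, 2020.
- F. Aurzada, I. Ibragimov, M. Lifshits, J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. arXiv:0803.4238, 2008.
- F. Aurzada, M. Lifshits. On the small deviation problem for some iterated processes. *Electron. J. Probab.* 14, 2009.
- T. Bloom, J.-P. Calvi. On the multivariate transfinite diameter. *Ann. Polon. Math.* 72, 1999.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- I. Castillo, T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.
- C.-Y. Chang, C.-L. Sung. Efficient deep Gaussian process surrogates via mini-batch latent MAP estimation. arXiv:2610.38038, 2026.
- Y. Chen, W. Zhong, P. Ma. Wahkon: A statistically principled deep RKHS superposition network. arXiv:2605.14041, 2026.
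- K. Cutajar, E. Bonilla, P. Michiardi, M. Filippone. Random feature expansions for deep Gaussian processes. *ICML*, 2017.
- A. Damianou, N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.
- M. Dashti, K. Law, A. Stuart, J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* 29, 2013.
- M. Dunlop, M. Girolami, A. Stuart, A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 2018.
- D. Duvenaud, O. Rippel, R. Adams, Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.
- G. Finocchio, J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. arXiv:2105.07410, 2021.
- T. Helin, M. Burger. Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. *Inverse Problems* 31, 2015.
- M. Kozdoba, S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.
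- T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.
- C.-K. Lu, P. Shafto. On connecting deep trigonometric networks with deep Gaussian processes: Covariance, expressivity, and neural tangent kernel. arXiv:2203.07411, 2022.
- G. Pleiss, J. Cunningham. The limitations of large width in neural networks: A deep Gaussian process perspective. *NeurIPS*, 2021.
- S. Qiu, T. Rudner, S. Kapoor, A. G. Wilson. Should we learn most likely functions or parameters? *NeurIPS*, 2023.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS* 20, 2008.
- H. Salimbeni, M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. *NIPS*, 2017.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- D. Wolpert. Bayesian backpropagation over I-O functions rather than weights. *NIPS*, 1993.
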